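# Irrational and Undecidable Treewidth Exponents in Consistent Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankala, Hannula, Mahmood and Meier proved that consistent query answering is fixed-parameter tractable in the treewidth $t$ of a Gaifman graph of the instance, and left tight running times open. We study the best running time for a fixed query. Our queries are self-join-free conjunctive queries, the only constraints are two unary keys, and our lower bounds assume the Satisfiability Hypothesis (SH). First, for a class of such queries, we identify an exponent $\lambda$ such that parameter dependence $2^{O(t^\lambda\log t)}$ is achievable, while SH excludes $2^{O(t^c)}$ for every $c<\lambda$. This exponent takes every rational value $\ge 1$ and a dense set of irrational values. Second, using Chen's undecidability theorem for information inequalities, we show that under SH, for every rational $\alpha>1$, it is undecidable whether a given query admits dependence $2^{O(t^\alpha)}$. For $\alpha=1$ the question is decidable within our class, again under SH.

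## 1 Introduction

A database that violates its keys can be repaired in many ways. *Consistent query answering* (CQA), due to Arenas, Bertossi and Chomicki [2], asks whether a query holds however the repair is made. For self-join-free conjunctive queries and primary keys, its classical complexity is well understood. Koutris and Wijsen [13] showed that each such query gives a problem that is in P or coNP-complete, and that one can decide which case applies.

Hankala et al. [12] approached the hard cases through two graphs on the facts of the database. For the *solution-conflict hypergraph*, they gave an algorithm that is single-exponential in the treewidth for every fixed query. For the *Gaifman graph*, which records only pairwise conflicts and pairwise joins, they obtained fixed-parameter tractability from Courcelle's theorem. They showed that the two treewidths are incomparable, and proposed tight running times as future work. One would like a single-exponential algorithm for the Gaifman treewidth $t$ too or, failing that, a way to read the best running time off the query.

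There is a precedent for the second hope. Cygan, Marx, Pilipczuk and Pilipczuk [9] studied the problem of hitting all colourful copies of a fixed connected graph. Apart from paths and cliques, they obtained matching bounds of the form $2^{\Theta(t^k)}$, where the integer $k$ is the largest size of a minimal separator of the pattern. Their lower bounds assume the Exponential Time Hypothesis. Refutations of that hypothesis have since been announced, so we use the weaker Satisfiability Hypothesis (SH) of Stearns and Hunt [16]; see [15].

For arbitrary MSO formulas there is no such hope. Lokshtanov et al. [14] observe that even polynomial-time solvability is undecidable unless P = NP, and they prove nearly tight bounds for each quantifier structure instead. Self-join-free conjunctive queries with unary keys are a much weaker language. Both their classical CQA complexity [13] and their worst-case output exponent [3, 11] are computable.

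**Our Contributions.** We show that, under SH, both hopes fail for this language. We introduce *template queries*, which have two atoms with a unary key and no other constraints, and we determine the optimal exponent of $t$ for each of them.

- The exponent can be any rational number $\ge1$. A query with five atoms has exponent $3/2$.
- The exponent can be irrational, and the irrational values are dense in $[1,\infty)$.
- For each rational $\alpha>1$, no algorithm decides whether the exponent is at most $\alpha$. For $\alpha=1$ there is a simple criterion.

| Queries | Achievable dependence | Excluded under SH | Result |
|---|---|---|---|
| every template query | $2^{O(t^\lambda\log t)}$ | $2^{O(t^c)}$ for $c<\lambda$ | Thm. 4.1 |
| templates with a blocking edge | $2^{O(t)}$ | $2^{O(t)}$ for all other templates | Thm. 4.2 |
| one for each rational $\alpha\ge1$ | $2^{O(t^\alpha)}$ | $2^{O(t^c)}$ for $c<\alpha$ | Cor. 4.4 |
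| one for each Turing machine and rational $\alpha>1$ | $2^{O(t^\alpha)}$ if it never halts | $2^{O(t^\alpha)}$ if it halts | Thm. 5.5 |
| one for each $\alpha$ in a dense set of irrationals | $2^{O(t^\alpha)}$ | $2^{O(t^c)}$ for $c<\alpha$ | Thm. 5.7 |

*Table 1. Data complexity in the Gaifman treewidth $t$. The algorithms are unconditional and also count repairs. The lower bounds hold for the decision problem.*

The main construction (Theorem 5.3) turns any linear information inequality into a template query whose exponent records by how much the inequality fails. Undecidability then follows from a recent theorem of Chen [6]. For irrational exponents we build a suitable inequality by adapting Chen's proof technique.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary.

### 2.1 Databases and queries

All queries are Boolean self-join-free conjunctive queries, with no constants and no variable repeated inside an atom. We omit the existential quantifiers. The constraint set $\Sigma$ is always the same: the first attribute is a key of the relation $A$, and likewise for $B$.

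A *block* of a database $\mathbf{db}$ is a maximal set of $A$-facts, or of $B$-facts, with the same key value. A *repair* keeps one fact from each block and all facts of the other relations. A *solution* is the image of the atoms of $q$ under a satisfying assignment. Given $\mathbf{db}$, the problem $\mathrm{CQA}(\Sigma,q)$ asks whether all repairs satisfy $q$, and $\#\mathrm{CQA}(\Sigma,q)$ asks how many do.

### 2.2 Treewidth and running times

For our queries, the *Gaifman graph* $G$ of [12] is as follows. Its vertices are the facts. Two distinct facts are adjacent if

1. they lie in the same block, or
2. they belong to different atoms that share a variable, and they agree on all shared variables.

We put $t=\max\{2,\mathrm{tw}(G)\}$. The notation $O^*$ hides factors polynomial in the size of $\mathbf{db}$, and all hidden constants may depend on the query. A tree decomposition of width $O(t)$ can be found in time $O^*(2^{O(t)})$ [8, Thm. 7.18].

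**Satisfiability Hypothesis** [15, 16]. For no $\varepsilon>0$ can 3SAT be decided in time $2^{O(s^{1-\varepsilon})}$, where $s$ is the number of variables plus clauses.

**Definition 2.1.** A query $q$ has *tight exponent* $\alpha$ if $\#\mathrm{CQA}(\Sigma,q)$ can be solved in time $O^*(2^{O(t^\alpha)})$ and, unless SH fails, $\mathrm{CQA}(\Sigma,q)$ cannot be solved in time $O^*(2^{O(t^c)})$ for any $c<\alpha$.

### 2.3 Entropy

Finite-valued random variables $(Z_v)_{v\in Q}$ define the *entropy function* $P\mapsto H((Z_v)_{v\in P})$. Let $\mathcal H(Q)$ be the set of finite nonnegative combinations of entropy functions. Its members are *polymatroids*: they are monotone, submodular and zero on $\emptyset$. We write $h(P\mid P')=h(P\cup P')-h(P')$. Conditioning on a fixed set, or grouping variables into tuples, again gives a member of $\mathcal H$.

We use *Han's inequality*: if a set $Z$ is partitioned into $n$ parts, then the average of $h$ over all unions of $k$ parts is at least $\frac kn h(Z)$.

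A *form* on $Q$ is an integer combination $\Phi(h)$ of values of $h$. A *linear model* $L$ of dimension $d\ge1$ consists of linear maps $L_v$, $v\in Q$, defined on $\mathbb F_2^d$. Applying them to a uniform vector gives the entropy function $h_L(P)=\operatorname{rank}(L_v)_{v\in P}$. Define

$$\gamma(\Phi)=\min\{c\ge0:\Phi(h)\le c\,h(Q)\text{ for all }h\in\mathcal H(Q)\},\qquad \gamma_{\rm lin}(\Phi)=\sup_L\frac{\Phi(h_L)}{d}.$$

Then $0\le\gamma_{\rm lin}(\Phi)\le\gamma(\Phi)$.

## 3 Warm-up: Templates

Fuxman and Miller [10] showed that CQA is coNP-hard for $A(\underline u,x)\wedge B(\underline w,x)$, where keys are underlined. We replace the direct join of $A$ and $B$ by a join through unconstrained relations.

**Definition 3.1 (Template).** A *template* $\mathcal T=(X,Y,\mathcal E)$ consists of finite sets $X,Y$, which may overlap, and a nonempty family $\mathcal E$ of subsets of $V=X\cup Y$, called *edges*. The edges must cover $V$, and each must meet both $X$ and $Y$. The *template query* is

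$$q_{\mathcal T}=A\big(\underline u,(x_v)_{v\in X}\big)\wedge B\big(\underline w,(y_v)_{v\in Y}\big)\wedge\bigwedge_{e\in\mathcal E}R_e\big((x_v)_{v\in e\cap X},(y_v)_{v\in e\cap Y}\big).$$

The atoms $A$ and $B$ share no variable, while each $R_e$ shares a variable with both.

Let $\Omega$ be a finite nonempty set of assignments on $V$. Write $\Omega[S]$ for the set of their restrictions to $S$. The *load* of $\Omega$ is $\ell(\Omega)=\max_{e\in\mathcal E}|\Omega[e]|$. A pair $(\omega,\omega')\in\Omega\times\Omega$ is *joinable* if, for every edge $e$, some member of $\Omega$ agrees with $\omega$ on $e\cap X$ and with $\omega'$ on $e\cap Y$.

**Definition 3.2 (Exponents).** The set $\Omega$ is a *matching* if $|\Omega[X]|=|\Omega[Y]|=|\Omega|$. It is an *induced matching* if its only joinable pairs are the pairs $(\omega,\omega)$. Let $\mu(\mathcal T)$ be the least $c$ such that $|\Omega|\le\ell(\Omega)^c$ for all matchings. Define $\lambda(\mathcal T)$ in the same way for induced matchings.

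Two assignments that agree on $X$, or on $Y$, are joinable. So an induced matching is a matching. Also, $|\Omega|\le\ell(\Omega)^{|\mathcal E|}$ always holds, and two distinct constant assignments form an induced matching. Hence

$$1\le\lambda(\mathcal T)\le\mu(\mathcal T)\le|\mathcal E|.$$

The *product* of $\Omega_1$ and $\Omega_2$ consists of the assignments $v\mapsto(\omega_1(v),\omega_2(v))$ with $\omega_i\in\Omega_i$. Sizes of projections multiply, and a joinable pair is joinable in both factors. Thus products preserve matchings and induced matchings. The $k$th power $\Omega^k$ has size $|\Omega|^k$ and load $\ell(\Omega)^k$.

**Example 3.3.** Let $X=Y=\{1,2,3\}$, with all pairs as edges. The query is

$$A(\underline u,x_1,x_2,x_3)\wedge B(\underline w,y_1,y_2,y_3)\wedge\bigwedge_{i<j}R_{ij}(x_i,x_j,y_i,y_j).$$

Since $X=Y$, every $\Omega$ is an induced matching. Han's inequality gives $|\Omega|\le\ell(\Omega)^{3/2}$, with equality for $\{0,1\}^3$. So $\lambda=\mu=3/2$. ◀

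In general, if $X=Y$ then both exponents equal the fractional edge cover number [3]. For $X\ne Y$, the number $\mu$ is closely related to the size bounds for disjunctive Datalog rules with two heads [1].

The lower bound combines the reduction of [10] with an idea from [9]: each literal is addressed by a tuple of separator vertices.

**Proposition 3.4.** Unless SH fails, $\mathrm{CQA}(\Sigma,q_{\mathcal T})$ cannot be solved in time $O^*(2^{O(t^c)})$ for any $c<\lambda(\mathcal T)$.

*Proof.* We may assume $c>0$. Fix an induced matching $\Omega$ with $|\Omega|=\ell(\Omega)^{c'}>1$ and $c'>c$. Given a 3CNF formula of size $s$, take the least $k$ with $|\Omega|^k\ge2s$. Then $\Omega^k$ has size $O(s)$ and load $O(s^{1/c'})$. Give each literal $l$ its own assignment $\omega_l\in\Omega^k$. The database consists of

- $A(C,\omega_l|_X)$ for each clause $C$ and literal $l\in C$;
- $B(z,\omega_l|_Y)$ for each variable $z$ and $l\in\{z,\neg z\}$;
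- $R_e(\omega|_{e\cap X},\omega|_{e\cap Y})$ for each $e\in\mathcal E$ and $\omega\in\Omega^k$.

An $A$-fact for $l$ and a $B$-fact for $l'$ lie in a common solution exactly when $(\omega_l,\omega_{l'})$ is joinable, that is, when $l=l'$. Read the $B$-facts of a repair as the false literals of a truth assignment. The repair falsifies the query exactly when its $A$-facts select a true literal from each clause. So a falsifying repair exists if and only if the formula is satisfiable.

Deleting all $R_e$-facts from $G$ leaves disjoint cliques of size at most three. Hence $t=O(s^{1/c'})$, and the supposed algorithm would decide 3SAT in time $2^{O(s^{c/c'})}$. ∎

## 4 The Exponent of a Template

We now match this lower bound on all databases. The algorithm uses the dynamic programming over neighbourhoods of Bui-Xuan, Telle and Vatshelle [5]. The bound on neighbourhoods through induced matchings follows [4].

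**Theorem 4.1.** Let $\mathcal T$ be a template with exponents $\lambda$ and $\mu$. Then $\#\mathrm{CQA}(\Sigma,q_{\mathcal T})$ can be solved in time $O^*(2^{O(t^\lambda\log t)})$, and also in time $O^*(2^{O(t^\mu)})$. Unless SH fails, $\mathrm{CQA}(\Sigma,q_{\mathcal T})$ cannot be solved in time $O^*(2^{O(t^c)})$ for any $c<\lambda$. In particular, if $\lambda=\mu$, then $q_{\mathcal T}$ has tight exponent $\lambda$.

*Proof.* The lower bound is Proposition 3.4. For the algorithm, let $\Gamma$ be the graph on the $A$- and $B$-facts in which two distinct facts are adjacent if they share a block or a solution. It can be computed in polynomial time. As in [12], falsifying repairs correspond to independent sets of $\Gamma$ whose size is the number of blocks. The total number of repairs is the product of the block sizes. So it suffices to count the independent sets of each size.

*Cuts.* Take a rooted tree decomposition of $G$ of width $O(t)$. For each vertex $f$ of $\Gamma$, attach a new leaf $\{f\}$ to a bag containing $f$. Make the tree binary by duplicating bags. Discard the branches with no new leaf, and suppress nodes with one child.

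For a node with bag $W$, let $U$ be the set of facts whose new leaves lie in its subtree, and let $\overline U=V(\Gamma)\setminus U$. Every path of $G$ from $U$ to $\overline U$ meets $W$. The *trace* of a set $I\subseteq U$ is $N_\Gamma(I)\cap\overline U$.

*Dynamic programming.* At each node, store the number of independent sets $I\subseteq U$ with each size and trace. Keep only nonzero entries, each with one representative set.

Let $I_1,I_2$ be independent sets at the two children. Their union is independent if and only if $N_\Gamma(I_1)\cap I_2=\emptyset$, or equivalently $N_\Gamma(I_2)\cap I_1=\emptyset$. Thus either set may be replaced by one with the same trace without changing the outcome. The trace of the union is also determined by the two traces. We can therefore combine the tables by testing pairs of representatives. The running time is polynomial in the input size and the largest number of traces at a node.

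*Counting traces.* Let $\Gamma_1$ be the bipartite subgraph of $\Gamma$ between the $A$-facts of $U\setminus W$ and the $B$-facts of $\overline U\setminus W$. Define $\Gamma_2$ by exchanging $A$ and $B$. Facts in one block are adjacent in $G$, so these two graphs contain all edges of $\Gamma$ between $U\setminus W$ and $\overline U\setminus W$.

The trace of $I$ is determined by $I\cap W$, by $N_\Gamma(I)\cap W$, and by the neighbourhoods of $I$ in $\Gamma_1$ and $\Gamma_2$. Hence there are at most $4^{|W|}n_1n_2$ traces, where $n_i$ is the number of distinct neighbourhoods in $\Gamma_i$ of subsets of $U$.

Fix $i$. Delete the isolated vertices of $\Gamma_i$, and identify facts that differ only in their key. Neither step changes $n_i$. An edge $ab$ of $\Gamma_i$ comes from a solution. Each $R_e$-fact of that solution is a common neighbour of $a$ and $b$ in $G$, so it lies in $W$. These $R_e$-facts determine the edge. Thus $\Gamma_i$ has at most $|W|^{|\mathcal E|}$ edges.

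Each edge defines an assignment on $V$. Send $v$ to the value of $x_v$ or $y_v$, or to the pair of both values if $v\in X\cap Y$. The restriction of this assignment to $e$ is determined by the $R_e$-fact. So a matching of $\Gamma_i$ gives a matching of $\mathcal T$ of the same size and of load at most $|W|$.

If the assignments of $ab$ and $a'b'$ are joinable, where $a,a'$ are the $A$-facts, then $ab'$ is an edge of $\Gamma_i$. So an induced matching of $\Gamma_i$ gives an induced matching of $\mathcal T$. It follows that matchings of $\Gamma_i$ have size at most $|W|^\mu$, and induced matchings have size at most $|W|^\lambda$.

In a minimal set with a given neighbourhood, each member has a private neighbour, and these pairs form an induced matching. Therefore

$$n_i\le(|W|^{|\mathcal E|}+1)^{|W|^\lambda}=2^{O(t^\lambda\log t)}.$$

Moreover, $\Gamma_i$ has a vertex cover $C$ of size at most $2|W|^\mu$. In $\Gamma_i$ we have $N(I)=N(I\cap C)\cup(N(I)\cap C)$. Therefore $n_i\le2^{|C|}=2^{O(t^\mu)}$. ∎

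The single-exponential case is easy to recognise. Call an edge $e$ *blocking* if there is no edge $f$ such that $f\setminus e$ meets both $X$ and $Y$.

**Theorem 4.2.** If $\mathcal T$ has a blocking edge, then $q_{\mathcal T}$ has tight exponent $1$. Otherwise $\lambda(\mathcal T)>1$, so SH excludes time $O^*(2^{O(t)})$ for $\mathrm{CQA}(\Sigma,q_{\mathcal T})$.

*Proof.* Let $e$ be blocking, and fix an $R_e$-fact. In every atom $R_f$, the variables not fixed by this fact are all $x$-variables or all $y$-variables. So the pairs $(a,b)$ whose solution uses this fact form a complete bipartite graph. In the previous proof, $\Gamma_i$ is then a union of at most $|W|$ complete bipartite graphs, and $n_i\le2^{|W|}$. The lower bound follows from $\lambda\ge1$.

Suppose no edge is blocking. For each edge $e$, let $\Omega_e$ consist of the zero assignment and the indicator function of $V\setminus e$. For some edge $f$, these two assignments differ on both $f\cap X$ and $f\cap Y$. So $\Omega_e$ is an induced matching, and $|\Omega_e[e]|=1$. The product of all the $\Omega_e$ has size $2^{|\mathcal E|}$ and load at most $2^{|\mathcal E|-1}$. ∎

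The next lemma moves exponents towards $1$. For $0<\sigma\le1$ and $x\ge 1$, put

$$f_\sigma(x)=\frac1{1-\sigma+\sigma/x}.$$

This is continuous and strictly increasing in $x$. If $1<\alpha\le x$, then $f_\sigma(x)=\alpha$ for $\sigma=(1-1/\alpha)/(1-1/x)$.

**Lemma 4.3 (Rescaling).** From a template $\mathcal T$ and a rational $\sigma\in(0,1]$, one can compute a template $\mathcal T^\sigma$ with

$$f_\sigma(\lambda(\mathcal T))\le\lambda(\mathcal T^\sigma)\le\mu(\mathcal T^\sigma)\le f_\sigma(\mu(\mathcal T)).$$

*Proof.* Write $\sigma=k/n$ and take $n$ disjoint copies of $\mathcal T$, indicated by superscripts. The new sides are $\bigcup_iX^i$ and $\bigcup_iY^i$. For each $e\in\mathcal E$ and each $k$-element set $J\subseteq[n]$, include the edge

$$e_J=\bigcup_{i\in J}e^i\cup\bigcup_{i\notin J}V^i.$$

Let $\Omega$ be an induced matching of $\mathcal T$. Choosing a member of $\Omega$ independently on each copy gives a set of size $|\Omega|^n$ and load $\ell(\Omega)^k|\Omega|^{n-k}$. It is an induced matching, because each $e^i$ lies in a new edge. This proves the first inequality.

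For the last inequality, put $\mu=\mu(\mathcal T)$, and let $\Omega$ be a matching of $\mathcal T^\sigma$. Give $\Omega$ the uniform distribution. By Han's inequality, for some $J$ the restriction $\tau$ to the copies outside $J$ has entropy $H(\tau)\ge(1-\sigma)\log|\Omega|$.

Let $\Omega_\tau$ be the fibre over $\tau$, and let $p_\tau=|\Omega_\tau|/|\Omega|$. Grouping the $k$ remaining copies of each variable turns $\Omega_\tau$ into a matching of $\mathcal T$. Hence

$$\sum_\tau|\Omega_\tau|^{1/\mu}\le\sum_\tau\sum_{e}|\Omega_\tau[e_J]|=\sum_e|\Omega[e_J]|\le|\mathcal E|\,\ell(\Omega).$$

Concavity of the logarithm now gives

$$\log\big(|\mathcal E|\,\ell(\Omega)\big)\ge\sum_\tau p_\tau\log\frac{|\Omega_\tau|^{1/\mu}}{p_\tau}=\frac{\log|\Omega|}{\mu}+\Big(1-\frac1\mu\Big)H(\tau)\ge\frac{\log|\Omega|}{f_\sigma(\mu)}.$$

Applying this to high powers of $\Omega$ removes the factor $|\mathcal E|$. ∎

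**Corollary 4.4.** Every rational $\alpha\ge1$ is the tight exponent of a template query.

*Proof.* Let $X=Y=[m]$, with the singletons as edges. The set $\{0,1\}^m$ shows that $\lambda=\mu=m$. For $\alpha=1$, take $m=1$. Otherwise take $m\ge\alpha$ and rescale. Then apply Theorem 4.1. ∎

## 5 From Information Inequalities to Queries

The uniform distribution on a matching of small load satisfies many upper bounds on entropy, one for each edge. Its size gives only two lower bounds, one for $X$ and one for $Y$. To simulate a form, we need a lower bound for each of its positive terms. We obtain these from a wheel graph, in which two lower bounds propagate to every spoke.

### 5.1 The Wheel Construction

Let $n\ge3$. The wheel has a hub $0$, spokes $s_i=\{0,i\}$ and rim edges $r_i=\{i,i+1\}$ for $i\in[n]$, with rim indices taken cyclically. Write $S$ for the set of spokes and $R$ for the set of rim edges. For a set $F$ of wheel edges, $\operatorname{rk}(F)$ is the size of a largest forest in $F$. We use $+$ and $-$ to add and remove single elements. The sets

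$$X_i=S-s_i+r_{i-1},\qquad Y_i=R-r_{i-1}+s_i$$

are complementary spanning trees. The next proof is an approximate version of unique base exchange in matroids [17].

**Lemma 5.1.** Let $g$ be a polymatroid on the wheel edges with $g\le\operatorname{rk}$. If $g(X_n),g(Y_n)\ge n-\delta$, then $g(s_i\mid R)\ge1-9^n\delta$ for all $i$.

*Proof.* We first analyse one exchange. Let $T,T'$ be disjoint spanning trees with $g(T),g(T')\ge n-\varepsilon$. Let $x\in T$, $y\in T'$ and $I\subseteq T'-y$. Suppose that $I+x+y$ is a cycle and that $(T-x)\cup I$ has rank $n-1$. We claim that

$$g(T-x+y)\ge n-3\varepsilon\quad\text{and}\quad g(T'-y+x)\ge n-3\varepsilon.\tag{1}$$

By subadditivity, every subset $F$ of $T$ or of $T'$ has $g(F)\ge|F|-\varepsilon$. The two rank assumptions therefore give $g(I\mid T-x)\le\varepsilon$ and $g(x\mid I+y)\le\varepsilon$. Thus $g(T)\le g(T-x+y)+2\varepsilon$, which proves the first half of (1).

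Next,

$$g(x\mid I)\ge g\big(x\mid(T-x)\cup I\big)\ge(n-\varepsilon)-(n-1)=1-\varepsilon.$$

So $g(I+x)\ge|I|+1-2\varepsilon$, and hence $g(y\mid I+x)\le2\varepsilon$. Thus $g(T')\le g(T'-y+x)+2\varepsilon$, which proves the second half.

Apply (1) with $T=Y_i$, $T'=X_i$, $x=s_i$, $y=s_{i-1}$ and $I=\{r_{i-1}\}$. Here the cycle is a triangle and $(T-x)\cup I=R$. Call the resulting trees

$$T=S-s_{i-1}+r_{i-1},\qquad T'=R-r_{i-1}+s_{i-1}.$$

Apply (1) to these with $x=r_{i-1}$, $y=r_{i-2}$ and $I=R-r_{i-1}-r_{i-2}$. Here the cycle is $R$, and $(T-x)\cup I$ connects exactly the vertices other than $i-1$. The resulting trees are $X_{i-1}$ and $Y_{i-1}$.

Each step around the wheel thus multiplies the error by at most $9$. Hence $g(Y_i)\ge n-9^n\delta$ for all $i$. Since $Y_i\subseteq R+s_i$ and $g(R)\le n-1$, the lemma follows. ∎

Fix a form $\Phi$ on $Q$. By repeating sets and adding empty sets, write it as

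$$\Phi(h)=\sum_{i=1}^n\big(h(P_i)-h(N_i)\big),\qquad n\ge3.$$

Put $\gamma=\gamma(\Phi)$, and note that $\gamma\le n$.

A *gadget* is a wheel whose edges carry variables. Each rim edge carries one variable. The spoke $s_i$ carries a variable $c_i$ and a variable $(v,i)$ for each $v\in P_i$. We identify a set of wheel edges with the variables it carries. For $P\subseteq Q$, put

$$\widetilde P=\{(v,i):i\in[n],\ v\in P\cap P_i\}.$$

Take $K=2n(9^n+2)$ disjoint gadgets and one shared set $U=\{u_i,u_i':i\in[n]\}$ of further variables. Let $X^0$ consist of $U$ and the tree $X_n$ of every gadget. Define $Y^0$ likewise from $Y_n$. For each gadget, declare the following *weighted sets*:

- **(W1)** each nonempty set $F$ of wheel edges, with weight $\operatorname{rk}(F)$;
- **(W2)** each set $\{c_i,u_i\}$, with weight $1$;
- **(W3)** each set $R\cup\widetilde N_i\cup\{u_i'\}$, with weight $n$.

The variable $u_i$ will measure $h(P_i)$, and $u_i'$ will measure $1-h(N_i)$. We use many gadgets so that distorting all the wheels loses more entropy than $U$ can gain.

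**Lemma 5.2.** Suppose $h\in\mathcal H(X^0\cup Y^0)$ is at most the weight on every weighted set. Then

$$\tfrac12\big(h(X^0)+h(Y^0)\big)\le Kn+n+\gamma.$$

*Proof.* Let $g=h(\cdot\mid U)$. By (W1), $g\le\operatorname{rk}$ on each gadget. Choose a gadget that minimises $\delta=2n-g(X_n)-g(Y_n)\ge0$. Subadditivity gives

$$\tfrac12\big(h(X^0)+h(Y^0)\big)\le h(U)+Kn-K\delta/2.\tag{2}$$

In this gadget $g(X_n),g(Y_n)\ge n-\delta$, and so $g(R)\ge n-1-\delta$. Define $\tilde h\in\mathcal H(Q)$ by $\tilde h(P)=g(\widetilde P\mid R)$. Then $\tilde h(Q)\le n-g(R)\le1+\delta$.

The variables of $s_i$ lie in $\widetilde P_i+c_i$. Lemma 5.1 therefore gives $g(c_i\mid R)+\tilde h(P_i)\ge1-9^n\delta$. By (W2),

$$h(u_i)\le1-h(c_i\mid u_i)\le1-g(c_i\mid R)\le\tilde h(P_i)+9^n\delta.$$

By (W3),

$$h(u_i')\le n-g(R\cup\widetilde N_i)\le1-\tilde h(N_i)+\delta.$$

Sum over $i$, and use $\Phi(\tilde h)\le\gamma(1+\delta)$ and $\gamma\le n$. This gives

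$$h(U)\le n+\gamma+n(9^n+2)\delta=n+\gamma+K\delta/2.$$

Substituting into (2) proves the lemma. ∎

It remains to make all weights equal and to exhibit large induced matchings.

**Theorem 5.3.** From a form $\Phi$ and an integer $b$, one can compute a template $\mathcal T$ and positive integers $a,D$ with $a/D\ge b$ such that

$$\frac{a+\gamma_{\rm lin}(\Phi)}D\le\lambda(\mathcal T)\le\mu(\mathcal T)\le\frac{a+\gamma(\Phi)}D.$$

*Proof.* Put $D=n+1$, $N=D\max\{b,Kn+2n\}$ and $a=N+Kn+n$. Take a set $Z$ of $N$ new variables, and let $X=X^0\cup Z$ and $Y=Y^0\cup Z$. The edges of $\mathcal T$ are

- all $D$-element subsets of $Z$;
- all sets $e\cup I$, where $e$ is a weighted set of weight $w$, $I\subseteq Z$ and $|I|=D-w$.

The edges cover all variables. Every edge meets $Z$, because $w\le n$. So $\mathcal T$ is a template.

*Upper bound.* Let $\Omega$ be a matching of load $\ell\ge2$. Let $h$ be the entropy function of the uniform distribution on $\Omega$, multiplied by $D/\log\ell$. Then $h\le D$ on every edge, and

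$$h(X)=h(Y)=D\log|\Omega|/\log\ell.$$

By Han's inequality, $h(Z)=N(1-\eta)$ for some $\eta\ge0$. For a weighted set $e$ of weight $w$, Han's inequality also gives a set $I\subseteq Z$ of size $D-w$ with $h(I)\ge(D-w)(1-\eta)$. Since $w\ge1$,

$$h(e\mid Z)\le h(e\cup I)-h(I)\le w+(D-w)\eta\le w(1+D\eta).$$

Lemma 5.2 thus applies to $h(\cdot\mid Z)/(1+D\eta)$. It gives

$$h(X)\le N(1-\eta)+(1+D\eta)(Kn+n+\gamma)\le a+\gamma,$$

where the last step uses $N\ge D(Kn+n+\gamma)$. Hence $\mu(\mathcal T)\le(a+\gamma)/D$.

*Lower bound.* Let $L$ be a linear model of dimension $d$. For each $i$, choose a linear map $C_i$ on $\mathbb F_2^d$ of rank $d-h_L(P_i)$ such that $C_i$ and $(L_v)_{v\in P_i}$ are jointly injective. Let $\Omega$ consist of all assignments obtained by the following independent choices.

- In each gadget, choose $z_1,\dots,z_n\in\mathbb F_2^d$. Give $r_i$ the value $z_i+z_{i+1}$, give $(v,i)$ the value $L_vz_i$, and give $c_i$ the value $C_iz_i$.
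- Choose any $h_L(P_i)$ bits for $u_i$, and any $d-h_L(N_i)$ bits for $u_i'$.
- Choose any $d$ bits for each variable of $Z$.

The values on $s_i$ determine $z_i$. Hence $\log|\Omega|=ad+\Phi(h_L)$.

Each weighted set of weight $w$ takes at most $2^{dw}$ values. For (W1), each wheel edge takes $2^d$ values, and a maximal forest of $F$ determines the values on $F$. For (W2), the bound is immediate. For (W3), the rim takes $2^{d(n-1)}$ values. Once these are fixed, each $z_j$ is $z_1$ plus a known vector, so $\widetilde N_i$ takes at most $2^{h_L(N_i)}$ values. Together with $u_i'$, this gives at most $2^{dn}$. It follows that $\ell(\Omega)=2^{dD}$.

Finally, let $(\omega,\omega')$ be joinable. The two assignments agree on $U\cup Z$, since these variables lie in $X\cap Y$. By (W1), each whole gadget lies in an edge. So some $\omega''\in\Omega$ agrees with $\omega$ on the gadget's tree $X_n$ and with $\omega'$ on its tree $Y_n$. The values on a spanning tree determine $z_1,\dots,z_n$. Thus $\omega$, $\omega''$ and $\omega'$ agree on the gadget.

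Hence $\omega=\omega'$. So $\Omega$ is an induced matching, and $\lambda(\mathcal T)\ge(a+\Phi(h_L)/d)/D$. ∎

### 5.2 Undecidability

We use the following result, restated in our notation.

**Theorem 5.4** (Chen [6, Thm. 2]). From a Turing machine $M$, one can compute a form $\Phi_M$ with the following properties. If $M$ does not halt on empty input, then $\Phi_M(h)\le0$ for every entropy function $h$. If $M$ halts, then $\Phi_M(h_L)>0$ for some linear model $L$ over $\mathbb F_2$.

**Theorem 5.5.** Fix a rational $\alpha>1$. From a Turing machine $M$, one can compute a template $\mathcal T_M$ such that

1. if $M$ does not halt, then $\lambda(\mathcal T_M)=\mu(\mathcal T_M)=\alpha$;
2. if $M$ halts, then $\lambda(\mathcal T_M)>\alpha$.

Consequently, under SH, the set of template queries $q$ for which $\mathrm{CQA}(\Sigma,q)$ can be solved in time $O^*(2^{O(t^\alpha)})$ is undecidable, and is not even computably enumerable. The same holds for $\#\mathrm{CQA}$.

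*Proof.* Apply Theorem 5.3 to $\Phi_M$ with $b\ge\alpha$. If $M$ does not halt, then $\gamma=\gamma_{\rm lin}=0$, so $\lambda=\mu=a/D$. If $M$ halts, then $\gamma_{\rm lin}>0$, so $\lambda>a/D$. Now apply Lemma 4.3 with the rational $\sigma$ for which $f_\sigma(a/D)=\alpha$. This gives (1) and (2).

By Theorem 4.1, the stated running time is achievable in case (1), and SH excludes it in case (2). So non-halting reduces to the set in question. ∎

By Theorem 4.2, the restriction $\alpha>1$ is necessary for template queries.

### 5.3 Irrational Exponents

Chen [7] shows that sharp constants in information inequalities can be arbitrary positive limits of computable increasing rational sequences. That result gives no uniform bound on the joint entropy of the auxiliary variables, whereas $\gamma$ is normalised by the joint entropy of all variables. We therefore need a separate construction. Its proof is in Appendix A.

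**Lemma 5.6.** There is a form $\Phi$ with $\gamma_{\rm lin}(\Phi)=\gamma(\Phi)=(3-\sqrt5)/2$.

**Theorem 5.7.** The irrational numbers in $\mathbb Q(\sqrt5)$ that are tight exponents of template queries are dense in $[1,\infty)$.

*Proof.* Lemma 5.6 and Theorem 5.3 give templates with $\lambda=\mu=x$ for arbitrarily large irrational $x\in\mathbb Q(\sqrt5)$. By Lemma 4.3 and Theorem 4.1, $f_\sigma(x)$ is a tight exponent for every rational $\sigma\in(0,1]$. These numbers are irrational, lie in $\mathbb Q(\sqrt5)$, and are dense in $[1,x]$. ∎

## 6 Conclusion

Under SH, the two parameters of [12] behave very differently. The treewidth of the solution-conflict hypergraph gives a single-exponential algorithm for every fixed query. For the Gaifman treewidth, the optimal exponent is unbounded over queries, can be irrational, and cannot be compared effectively with any rational threshold above $1$. This happens without self-joins and with only two unary keys. The statements about $\lambda$ and $\mu$ are unconditional, and SH enters only through Proposition 3.4.

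The queries of Section 5 are large, and the undecidability proof uses unbounded arity. We do not know whether bounded arity restores decidability. It also remains open whether the single-exponential case can be recognised for all self-join-free queries, beyond template queries.

## References

[1] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS 2017.

[2] M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.

[3] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42, 2013.

[4] R. Belmonte, M. Vatshelle. Graph classes with structured neighborhoods and algorithmic applications. *Theor. Comput. Sci.* 511, 2013.

[5] B.-M. Bui-Xuan, J. A. Telle, M. Vatshelle. Boolean-width of graphs. *Theor. Comput. Sci.* 412, 2011.

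[6] R. Chen. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.

[7] R. Chen. Universal linear images of entropy and rank cones. arXiv:2612.24922, 2026.

[8] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[9] M. Cygan, D. Marx, M. Pilipczuk, M. Pilipczuk. Hitting forbidden subgraphs in graphs of bounded treewidth. *Inf. Comput.* 256, 2017. arXiv:1411.4184.

[10] A. Fuxman, R. J. Miller. First-order query rewriting for inconsistent databases. *J. Comput. Syst. Sci.* 73, 2007.

[11] G. Gottlob, S. T. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. *J. ACM* 59, 2012.

[12] T. Hankala, M. Hannula, Y. Mahmood, A. Meier. Parameterised complexity of consistent query answering via graph representations. arXiv preprint, December 2024.

[13] P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.* 42, 2017.

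[14] D. Lokshtanov, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. Fine-grained bounds for Courcelle's theorem. arXiv:2607.02033, 2026.

[15] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[16] R. E. Stearns, H. B. Hunt III. Power indices and easier hard problems. *Math. Systems Theory* 23, 1990.

[17] N. L. White. A unique exchange property for bases. *Linear Algebra Appl.* 31, 1980.

## Appendix A: A Form with an Irrational Optimum

We prove Lemma 5.6. Let $\rho=(3-\sqrt5)/2$, so that $\rho^2-3\rho+1=0$ and $\rho<1/2$.

The method is Chen's [6, 7]: repeat two sites along a Markov chain, compare columns through masks, and discount the accumulated errors. Chen credits subspace doubling to Sun. We use the method to enforce a three-term recurrence, and we construct linear models that approach the resulting bound per unit of joint entropy.

The *total correlation* of $Z_1,\dots,Z_k$ is

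$$\mathrm{TC}(Z_1,\dots,Z_k)=\sum_iH(Z_i)-H(Z_1,\dots,Z_k)=\sum_iI(Z_i;Z_1,\dots,Z_{i-1}).$$

It is nonnegative, and it does not increase when each $Z_i$ is replaced by a function of $Z_i$.

### A.1 The form

For each site $z\in\mathbb Z_2$ and column $c\in\mathbb Z_5$, take four variables $F_z^c,M_z^c,D_z^c,W_z^c$. These make up $Q$. We call the $F_z^c$ *frames*. Write

$$U_z=(F_z^c,M_z^c)_{c},\quad E_z=(D_z^c,W_z^c)_c,\quad \mathbf F_z^c=(F_z^c,F_z^{c+1},F_z^{c+2}),\quad\mathbf D_z^c=(D_z^c,D_z^{c+1},D_z^{c+2}).$$

Let $\Delta$ be the sum of the following nonnegative terms, with (b)–(f) taken for all $z$ and $c$:

- **(a)** $I(U_0;U_1)$, and the total correlation of the ten frames;
- **(b)** $H(D_z^c\mid F_z^c,F_{z+1}^c)$;
- **(c)** $\mathrm{TC}(F_z^c,F_z^{c+1},F_z^{c+2},M_z^c)$ and $I(W_z^c;U_{z+1})$;
- **(d)** $H(D_z^{c+3},D_z^{c+4}\mid\mathbf D_z^c,M_z^c,M_{z+1}^c)$;
- **(e)** $H(D_z^{c+4}\mid W_z^c,M_{z+1}^c)$;
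- **(f)** $H(\mathbf F_{z+1}^c\mid\mathbf D_z^c,M_z^c,M_{z+1}^c,F_z^{c+3},F_{z+1}^{c+4})$.

Define

$$\Phi=\sum_{z,c}H(F_{z+1}^c\mid D_z^c)-171\Delta.$$

### A.2 Proof that $\gamma(\Phi)\le\rho$

Fix a joint distribution on $Q$. We extend it to integer sites $z\ge-1$. Sample $U_{-1}$ with the law of $U_1$. Given $U_z$, sample $(E_z,U_{z+1})$ independently of the past, using the original conditional law for the parity of $z$.

Each triple $(U_z,E_z,U_{z+1})$ then has its original law. Thus $I(U_z;U_{z+1})$ and every term in (b)–(f) are at most $\Delta$ at every site. Put

$$p^c(j,k)=H(F^c_{j+k}\mid D^c_j,\dots,D^c_{j+k-1}),\qquad m_k=\sum_c\sum_{j\in\{0,1\}}p^c(j,k).$$

The value $p^c(j,k)$ depends on $j$ only through its parity. We have $0\le m_k\le m_0$ and $\Phi=m_1-171\Delta$.

**Claim.** For all $k\ge0$, we have $3m_{k+1}\le m_k+m_{k+2}+(70k+100)\Delta$.

*Proof.* Fix $c$ and $j\in\{0,1\}$, and let $l=j+k+1$. Put $\pi=(M_j^c,\dots,M_l^c)$ and $\mathbf D=(\mathbf D_j^c,\dots,\mathbf D_{l-1}^c)$. For $i=0,1,2$, let $\xi_i$ list the frames of column $c+i$ at sites $j,\dots,l$ and its $D$-variables at sites $j,\dots,l-1$.

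We have three estimates.

- By (b), $H(\xi_i)\le\sum_{z=j}^lH(F_z^{c+i})+(k+1)\Delta$.
- By the Markov property and (a), $\mathrm{TC}(U_j,\dots,U_l)\le(k+1)\Delta$. Hence $H(\xi_0,\xi_1,\xi_2,\pi)\ge\sum_{z=j}^lH(\mathbf F_z^c,M_z^c)-(k+1)\Delta$.
- By (c), $H(\mathbf F_z^c,M_z^c)\ge\sum_iH(F_z^{c+i})+H(M_z^c)-\Delta$ at each of the $k+2$ sites.

Together with $H(\pi)\le\sum_zH(M_z^c)$, they give $\mathrm{TC}(\xi_0,\xi_1,\xi_2,\pi)\le(5k+6)\Delta$. This bound remains valid when we discard all frames except those at site $l$. Using subadditivity for $H(\mathbf D,\pi)$, we obtain

$$\sum_{i=0}^2p^{c+i}(j,k+1)\le H(\mathbf F_l^c\mid\mathbf D,\pi)+(5k+6)\Delta.$$

Let $\zeta=(\mathbf D,\pi,W^c_{j-1})$. By the Markov property and (c),

$$I(W^c_{j-1};\mathbf F_l^c,\mathbf D,\pi)\le I(W^c_{j-1};U_j)\le\Delta.$$

This and (f) at site $l-1$ give

$$H(\mathbf F_l^c\mid\mathbf D,\pi)\le H(\mathbf F_l^c\mid\zeta)+\Delta\le H(F_{l-1}^{c+3}\mid\zeta)+H(F_l^{c+4}\mid\zeta)+2\Delta.$$

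By (d), the variables $D_z^{c+3}$ and $D_z^{c+4}$ with $j\le z<l$ each have entropy at most $\Delta$ given $\zeta$. By (e), so does $D_{j-1}^{c+4}$. Hence

$$H(F_{l-1}^{c+3}\mid\zeta)\le p^{c+3}(j,k)+k\Delta,\qquad H(F_l^{c+4}\mid\zeta)\le p^{c+4}(j-1,k+2)+(k+2)\Delta.$$

The errors add up to $(7k+10)\Delta$. Summing over the ten pairs $(c,j)$ proves the claim. ∎

Multiply the claim by $\rho^{k+1}$ and sum over $k\ge0$. The series converge absolutely, because the $m_k$ are bounded. Since $3\rho=1+\rho^2$, all terms $m_k$ with $k\ge2$ cancel. What remains is

$$m_1-\rho m_0\le\Delta\sum_{k\ge0}2^{-k-1}(70k+100)=170\Delta.$$

By (a), $m_0\le H(Q)+\Delta$. Thus $\Phi\le\rho H(Q)$. This extends by linearity to $\mathcal H(Q)$.

### A.3 Proof that $\gamma_{\rm lin}(\Phi)\ge\rho$

Let $b_j=(\rho^{-j}-\rho^j)/\sqrt5$. This is the integer sequence $0,1,3,8,\dots$, which satisfies $b_{j+1}=3b_j-b_{j-1}$. Fix $r\ge2$. Put $n_k=b_{r+1-k}$ for $1\le k\le r$, and $n_k=0$ for $k>r$. The sequence $(n_k)$ is nonincreasing, and

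$$3n_k\le n_{k-1}+n_{k+1}\qquad(k\ge2).\tag{3}$$

Let $T$ be a nilpotent operator on a binary vector space $\mathbb V$ with exactly $n_k$ Jordan blocks of length at least $k$, for each $k$. Then

$$\frac{\operatorname{rank}T}{\dim\mathbb V}=\frac{b_1+\dots+b_{r-1}}{b_1+\dots+b_r}\longrightarrow\rho\qquad(r\to\infty).\tag{4}$$

Let $T$ act componentwise on $\mathbb V^3$. We construct linear maps $\phi_1,\phi_2:\mathbb V^3\to\mathbb V$ that commute with $T$ and satisfy

$$\operatorname{im}\phi_2\subseteq\operatorname{im}T,\qquad\ker\phi_1\cap\ker(\phi_2T)\subseteq\ker T.\tag{5}$$

Give each Jordan block of $\mathbb V$ of length $k'$ a first slot of capacity $k'+1$ and a second slot of capacity $k'-1$. For $k\ge2$, there are $3n_k$ blocks of $\mathbb V^3$ of length at least $k$, and $n_{k-1}+n_{k+1}$ slots of capacity at least $k$. By (3), we can greedily assign each block of $\mathbb V^3$ of length $k\ge2$ to its own slot of capacity at least $k$.

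Suppose a block of length $k$ with cyclic generator $g$ is assigned to a block of length $k'$ with cyclic generator $g'$.

- For a first slot, set $\phi_1(T^ig)=T^{i+k'-k+1}g'$ and let $\phi_2$ vanish on the block. On this block, $\phi_1$ has the same kernel as $T$.
- For a second slot, set $\phi_2(T^ig)=T^{i+k'-k}g'$ and let $\phi_1$ vanish on the block. On this block, $\phi_2$ is injective, and its image lies in $\operatorname{im}T$ because $k'>k$.

Let both maps vanish on blocks of length one. The maps commute with $T$, and (5) holds because distinct blocks use distinct slots. Choose a linear map $\psi$ with $T\psi=\phi_2$.

Now let the ten frames be independent and uniform on $\mathbb V$, and set

$$D_z^c=F_{z+1}^c+TF_z^c,\qquad M_z^c=\big(F_z^{c+3}+\phi_1\mathbf F_z^c,\ F_z^{c+4}+\phi_2\mathbf F_z^c\big),\qquad W_z^c=F_z^{c+4}+\psi\mathbf F_{z+1}^c.$$

This is a linear model of dimension $d=10\dim\mathbb V$. We check that $\Delta=0$.

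The terms (a) and (b) vanish by construction. The terms (c) vanish because the two components of $M_z^c$, and also $W_z^c$, each contain their own uniform frame that is independent of the other variables in the term.

Write $M^c_{z,1},M^c_{z,2}$ for the components of $M_z^c$. The terms (d) and (e) vanish by the identities

$$D_z^{c+2+i}=M^c_{z+1,i}+TM^c_{z,i}+\phi_i\mathbf D_z^c\quad(i=1,2),\qquad D_z^{c+4}=M^c_{z+1,2}+TW_z^c.$$

The conditioning variables in (f) determine $\phi_1\mathbf F_z^c$ and $\phi_2\mathbf F_{z+1}^c$. With $\mathbf D_z^c$, they also determine $\phi_2T\mathbf F_z^c$. By (5), they determine $T\mathbf F_z^c$, and hence $\mathbf F_{z+1}^c$. So (f) vanishes too.

Finally, $F_z^c$ is uniform given $D_z^c$, so $H(F_{z+1}^c\mid D_z^c)=\operatorname{rank}T$. Therefore $\Phi/d=\operatorname{rank}T/\dim\mathbb V$, which tends to $\rho$ by (4). This proves Lemma 5.6. ∎
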